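# Primal multilevel FETI-DP can stagnate where multilevel BDDC converges

Claude

*Autonomous unpublished manuscript*

### sharp limits of the spectral equivalence for general weights

**Abstract.** We compare multilevel BDDC with the primal multilevel FETI-DP method of Sousedík when averaging need not preserve the coarse degrees of freedom. Suppose that the coarse preconditioner is symmetric and bounded below by the exact inverse, as multilevel BDDC is. Then the largest FETI-DP eigenvalue lies between 1/2 and 5 times the larger of two numbers: the largest BDDC eigenvalue, and the largest eigenvalue of the preconditioned coarse matrix. Both constants are sharp in this class. We then construct diffusion problems on a square with bilinear elements, three levels, corner and arithmetic edge constraints, stiffness weights, and contrast $O(n^4)$. The BDDC condition number is bounded. For a suitable load, however, FETI-DP with GMRES retains three quarters of its residual after $n$ iterations, and $n$ can be proportional to the number of unknowns.

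## 1 Introduction

The FETI-DP method of Farhat et al. [4] and the BDDC method of Dohrmann [3] are built from the same components. With an exact coarse solve they have the same eigenvalues apart from zero and one. This was proved by Mandel et al. [11], and again by Li and Widlund [9] and by Brenner and Sung [2]. It requires no relation between the averaging weights and the coarse degrees of freedom, see Mandel and Sousedík [12].

With many substructures, the coarse problem is solved only approximately. For BDDC this leads to the multilevel methods of Tu [16] and Mandel et al. [13], and to the other variants compared by Klawonn et al. [7]. For FETI-DP, Klawonn and Rheinbach [8] applied a block-triangular preconditioner to a saddle-point system that retains the coarse unknowns. The estimates in these papers combine the two-level bound with a bound for the coarse preconditioner, and they do not separate the two methods. Sousedík [15] used multilevel BDDC as the coarse block and called the result *primal multilevel FETI-DP*. He stated that its spectrum is again that of multilevel BDDC [15, Theorem 4], and he observed similar iteration counts.

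In [15, Section 2] the partially assembled space is described in two ways: its coarse degrees of freedom are continuous, and they are unchanged by averaging. The descriptions agree for corner constraints, and for arithmetic averages if the weights are constant on each edge or face. They generally differ for stiffness weights and a variable coefficient; see Klawonn et al. [6] for the role of this fact in two-level methods. The algorithms need only the first description. So one may ask whether the multilevel equivalence extends to all weights, as the two-level one does, at least up to a constant factor. The dam problem in [15, Table 3] would suggest so. There the largest eigenvalues agree for corner constraints, and they are 22.0 and 21.1 once edge averages are added.

We show that only one half of such an extension is true. The largest BDDC eigenvalue is less than twice the largest FETI-DP eigenvalue, and the factor two is sharp for the class of coarse preconditioners in Assumption 1 below. There is no reverse bound. Our main example has the mesh, decomposition and constraints of the three-level Poisson experiments in [15] with coarsening ratio three, and it uses stiffness weights and a high-contrast coefficient. BDDC reaches a fixed tolerance in a bounded number of iterations. For a suitable load, FETI-DP needs a number proportional to the number of unknowns. The reason is that the coarse preconditioner makes large errors in certain edge averages. The averaging in BDDC erases these errors, whereas FETI-DP iterates on them. We are not aware of an earlier separation of the two methods with identical components.

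Sections 2 and 3 fix the notation and recall the methods. In Section 4 we compare their spectra, and in Section 5 we construct the example. A lemma on residual polynomials is proved in the Appendix.

## 2 Model problem and substructuring components

We mostly use the notation of [15]. Consider a symmetric positive definite finite element problem reduced to the substructure interfaces. Let $W$ be the product of the local interface spaces, and let $S$ be the block diagonal matrix of the local Schur complements. Let $R$ map a global interface vector to its local copies, and put $\widehat W=\operatorname{range}R$. The problem is
$$R^TSR\,\hat u=f.$$
The averaging operator $E$ satisfies $ER=I$. The jump matrix $B$ has null space $\widehat W$, and its scaled version $B_D$ is such that
$$E_D+P_D=I,\qquad\text{where } E_D=RE,\quad P_D=B_D^TB .$$

Let $\widetilde W\supset\widehat W$ consist of the vectors whose coarse degrees of freedom are continuous. We assume that $S$ is positive definite on $\widetilde W$, and we write $(v,w)=v^TSw$ and $\|w\|^2=(w,w)$. The Euclidean norm is $|\cdot|$. Every $w\in\widetilde W$ has an orthogonal decomposition
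$$w=\Psi u+w_\Delta .$$
Here $u\in U_c$ is the vector of coarse degrees of freedom of $w$, the columns of $\Psi$ are the energy minimal coarse basis functions, and $w_\Delta$ lies in the space $\widetilde W_\Delta$ of vectors with zero coarse degrees of freedom. The coarse matrix is $S_c=\Psi^TS\Psi$. The substructure solve $S_\Delta^{-1}r\in\widetilde W_\Delta$ is defined by $(S_\Delta^{-1}r,v)=r^Tv$ for all $v\in\widetilde W_\Delta$.

The operators $E_D$ and $P_D$ are complementary projections on $\widetilde W$. We do not assume that $w$ and $E_Dw$ have the same coarse degrees of freedom.

## 3 Inexact and multilevel BDDC and FETI-DP methods

Let $M_c$ be a preconditioner for $S_c$. The BDDC method applies conjugate gradients with the preconditioned operator
$$E\left(\Psi M_c\Psi^T+S_\Delta^{-1}\right)E^T\,R^TSR. \tag{1}$$
Put $B_c=B\Psi$, $F_\Delta=BS_\Delta^{-1}B^T$ and $M_D=B_DSB_D^T$. The FETI-DP method of [8, 15] solves a system for the coarse unknowns and the multipliers. Its matrix, right-hand side and preconditioner are
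$$\mathcal A=\begin{bmatrix}S_c&B_c^T\\ B_c&-F_\Delta\end{bmatrix},\qquad b=\begin{bmatrix}\Psi^TE^Tf\\-BS_\Delta^{-1}E^Tf\end{bmatrix},\qquad M_F=\begin{bmatrix}M_c&0\\ M_DB_cM_c&-M_D\end{bmatrix}. \tag{2}$$
As in [15], we use right-preconditioned GMRES in the Euclidean norm, with zero initial guess and no restarts. Both methods are called multilevel when $M_c$ is itself a BDDC preconditioner.

**Assumption 1.** *The matrix $M_c$ is symmetric and $M_c\ge S_c^{-1}$.*

For $u\in U_c$ and $w=\Psi u+w_\Delta$ define
$$\|u\|_*^2=u^TM_c^{-1}u,\qquad \|w\|_*^2=\|u\|_*^2+\|w_\Delta\|^2\le\|w\|^2 .$$
The inverse of the preconditioner in (1) has the quadratic form $v\mapsto\min\{\|w\|_*^2:Ew=v\}$, which is at most $\|Rv\|^2$. Hence the eigenvalues of (1) are at least one. By induction over the levels, multilevel BDDC satisfies Assumption 1, cf. [13]. The largest eigenvalues of (1) and of $M_cS_c$ are, respectively,
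$$\mu=\max_{w\in\widetilde W}\frac{\|E_Dw\|^2}{\|w\|_*^2},\qquad \omega=\max_{w\in\widetilde W}\frac{\|w\|^2}{\|w\|_*^2}. \tag{3}$$

*Remark 1.* Assumption 3 of [15] asks for exact solves in all subspaces of multilevel BDDC, and our example has them. It also expresses this as $(\Psi M_c\Psi^T+S_\Delta^{-1})S=I$. On $\widetilde W$ that identity would force $M_c=S_c^{-1}$, and we do not use it.

## 4 Comparison of the spectra

In this section $S$, $S_*$ and $J$ denote the matrices of the forms $\|w\|^2$, $\|w\|_*^2$ and $\|P_Dw\|^2$ on $\widetilde W$. Thus $J=B^TM_DB$. Let
$$Q(z)=z^2S_*-zS-(z-1)J .$$

**Lemma 1.** *Apart from zero and one, the eigenvalues of $M_F\mathcal A$ are the zeros of $\det Q$, with the same multiplicities.*

*Proof.* For $z\ne0,1$ we have
$$\begin{bmatrix}M_c^{-1}&0\\-M_DB_c&I\end{bmatrix}(zI-M_F\mathcal A)=\begin{bmatrix}zM_c^{-1}-S_c&-B_c^T\\-(z-1)M_DB_c&zI-M_DF_\Delta\end{bmatrix}.$$
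The right-hand side results from eliminating $w_\Delta$ in
$$\begin{bmatrix}zS_*-S&-B^T\\-(z-1)M_DB&zI\end{bmatrix}.$$
Eliminating the multipliers instead gives $Q(z)/z$. The determinants of the two pivot blocks are constant multiples of powers of $z-1$ and of $z$. ∎

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme nonzero eigenvalues of $M_F\mathcal A$. In the next theorem, the reality of the spectrum and the bound on $\lambda_{\min}$ are of the kind known from Bramble and Pasciak [1], Zulehner [17] and Simoncini [14]. The new part is the comparison with $\mu$.

**Theorem 1.** *Under Assumption 1, the eigenvalues of $M_F\mathcal A$ are real, $\lambda_{\min}\ge\omega-\sqrt{\omega^2-\omega}>\frac12$, and*
$$\max\Big\{\omega,\frac{1+\mu}2\Big\}\le\lambda_{\max}\le\omega+\left(\sqrt\omega+\sqrt\mu\right)^2. \tag{4}$$
*In particular, $\frac12\max\{\mu,\omega\}<\lambda_{\max}\le5\max\{\mu,\omega\}$. Under Assumption 1 alone, neither of these two constants nor the bound on $\lambda_{\min}$ can be improved.*

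*Proof.* Let $Q(z)w=0$ with $w$ complex and $\|w\|_*=1$. Then
$$z^2-\left(\|w\|^2+\|P_Dw\|^2\right)z+\|P_Dw\|^2=0 .$$
This quadratic is nonpositive at $1$, so its roots are real. They are nonnegative, and hence at most $\|w\|^2+\|P_Dw\|^2$. Since $\|P_Dw\|\le\|w\|+\|E_Dw\|$, the upper bound in (4) follows from (3).

Let $0<z<\omega-\sqrt{\omega^2-\omega}$, so that $z<1$. On $\widehat W$ we have $Q(z)\le z(z-1)S<0$. On the complementary space $P_D\widetilde W$ we have $Q(z)\ge(z^2/\omega-2z+1)S>0$. So $Q(z)$ is nonsingular, which proves the bound on $\lambda_{\min}$.

For $z>\max\{1,\lambda_{\max}\}$ the matrix $Q(z)$ is nonsingular. It is positive definite for large $z$, and therefore for all such $z$:
$$z^2\|w\|_*^2\ge z\|w\|^2+(z-1)\|P_Dw\|^2 . \tag{5}$$
This gives $\omega\le z$, and also $\|P_Dw\|^2\le z\|w\|^2$ for all $w$. Write $w=v+y$ with $v=E_Dw$ and $y=P_Dw$. Applying the last inequality to $y+\theta v$ for all real $\theta$ gives $z(v,y)^2\le(z-1)\|v\|^2\|y\|^2$. Hence the right-hand side of (5) satisfies
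$$z\|v\|^2+2z(v,y)+(2z-1)\|y\|^2\ge\Big(z-\frac{z(z-1)}{2z-1}\Big)\|v\|^2=\frac{z^2}{2z-1}\|v\|^2 .$$
Thus $\mu\le2z-1$, and the lower bound in (4) holds for $\max\{1,\lambda_{\max}\}$. This number equals $\lambda_{\max}$: either it is at least $\omega>1$, or $M_c=S_c^{-1}$ and one is an eigenvalue.

For sharpness, let two substructures share two nodes, with their mean $u$ as the coarse degree of freedom. Write $w^1=(u+d_1,u-d_1)$ and $w^2=(u-d_2,u+d_2)$. Take the local energies $\frac12(p^2u^2+(d_i+qu)^2)$ with $p>0$, the weights $(\frac34,\frac14)$ and $(\frac14,\frac34)$, and $M_c=\omega S_c^{-1}=\omega/p^2$.

The line $u=0$, $d_1=-d_2$ splits off and contributes only the eigenvalues zero and one. On the plane $d_1=d_2=d$ we have $E_D(u,d)=(u+d/2,0)$. So $\|P_Dw\|^2=\kappa d^2$ with $\kappa=p^2/4+(1-q/2)^2$, and
$$\mu=(p^2+q^2)\left(\omega(1-q/2)^2/p^2+\tfrac14\right).$$
By Lemma 1, the remaining eigenvalues of $M_F\mathcal A$ are the roots of
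$$z^2-\left(\omega+\kappa+\omega\kappa q^2/p^2\right)z+\omega\kappa\left(1+q^2/p^2\right).$$
Let $\omega\to\infty$ and then $p\to\infty$. Then $\mu/\omega\to(1-q/2)^2$ and $\lambda_{\max}/\omega\to1+q^2/4$. The choices $q=-2$ and $q=4$ give the constants $\frac12$ and $5$. For $q=2$, fixed $\omega$ and $p\to0$, the roots tend to $\omega\pm\sqrt{\omega^2-\omega}$. ∎

Equality of the spectra requires the coarse solve to be exact on every change that averaging makes to the coarse degrees of freedom.

**Proposition 1.** *Let Assumption 1 hold. If (1) and $M_F\mathcal A$ have the same eigenvalues other than zero and one, with multiplicities, then $M_cS_cu=u$ for the coarse vector $u$ of every $w-E_Dw$, $w\in\widetilde W$.*

*Proof.* Use the columns of $R$ and a basis of $P_D\widetilde W$ as a basis of $\widetilde W$, with block indices 1 and 2. As $z\to0$,
$$\det Q(z)=(-z)^{\dim\widehat W}\left(\det S_{11}\det S_{22}+O(z)\right).$$
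So the nonzero eigenvalues of $M_F\mathcal A$, which are positive, have the product $\det S_{11}\det S_{22}/\det S_*$. The determinant of (1) is
$$\det S_{11}\det (S_*^{-1})_{11}=\det S_{11}\det (S_*)_{22}/\det S_* .$$
Since $S_*\le S$, the two numbers agree only if $(S_*)_{22}=S_{22}$. Then the semidefinite matrix $S_c-M_c^{-1}$ annihilates the coarse vectors of $P_D\widetilde W$. ∎

By Theorem 1, the largest eigenvalues can be far apart only if $\omega\gg\mu$. That is, multilevel BDDC must be much better conditioned than its own coarse solver. We now show that this happens.

## 5 A three-level example

### 5.1 Construction

We discretize $-\nabla\cdot(\alpha\nabla\,\cdot\,)$ on $\Omega=(0,9m)^2$, with zero Dirichlet conditions, by bilinear elements on unit cells. Level 1 substructures consist of $3\times3$ cells, and level 2 substructures consist of $3\times3$ level 1 substructures.

On both levels the coarse degrees of freedom are the corner values and the arithmetic edge averages. A level 1 edge carries two nodes, and a level 2 edge carries five level 1 coarse degrees of freedom. On both levels the weights are proportional to the diagonal entries of the substructure stiffness matrices. The matrix $B$ has one row $w^s(x)-w^{s'}(x)$ for each edge node $x$ shared by substructures $s$ and $s'$. Rows at corners vanish on $\widetilde W$ and play no role.

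Let $m\ge6$ and $1\le n<(m-2)(m-3)/6$. Let $\rho$ be a large number, to be fixed at the end independently of $m$ and $n$, and put
$$\tau_0=\rho,\qquad \tau_j=\rho^2j\quad(1\le j\le n),\qquad t_j=\tau_j^2,\qquad\beta=t_n. \tag{6}$$

A *domino* is a union of two vertically adjacent level 2 substructures. There is room in $\Omega$ for $\lfloor\frac{m-1}2\rfloor\lfloor\frac{m-1}3\rfloor\ge n+1$ dominoes that touch neither each other nor $\partial\Omega$. Choose such dominoes $\Theta_0,\dots,\Theta_n$. The background coefficient $\bar\alpha$ equals $1$ in them and $\beta$ elsewhere.

In local coordinates $\Theta_j=(0,9)\times(-9,9)$, consider the level 1 corners
$$a_1=(3,0),\qquad a_2=(6,0),\qquad a_3=(3,3).$$
The four cells around each of them form an *inclusion*. With $t=t_j$, set $\alpha=t^2$ in the northeast and southwest cells of each inclusion, and $\alpha=t$ in the other two. Outside the inclusions set $\alpha=\bar\alpha$. On $[2,7]\times[-1,4]$ the coefficient is as follows, where the lines are level 1 interfaces:
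$$\begin{array}{c|ccc|c} t&t^2&1&1&1\\ \hline t^2&t&1&1&1\\ 1&1&1&1&1\\ t&t^2&1&t&t^2\\ \hline t^2&t&1&t^2&t\end{array}$$

We call the edges $e=a_1a_2$ and $e'=a_1a_3$ *special*, and we write $e_j$ for the edge $e$ of $\Theta_j$. The edge $e$ lies on the level 2 interface, while $e'$ and $a_3$ do not. For $u\in U_c$ define, in $\Theta_j$,
$$\gamma_j(u)=2u(e)-u(a_1)-u(a_2),\qquad\gamma_j'(u)=2u(e')-u(a_1)-u(a_3).$$
Let $\Gamma$ be the matrix with $\Gamma^Tu=(\gamma_j(u))_{j=0}^n$.

Let $o_s(u)$ be the oscillation of the eight coarse values of the level 1 substructure $s$, counting those on $\partial\Omega$ as zeros. Put
$$[u]^2=\sum_s\bar\alpha_s\,o_s(u)^2 .$$
Since $\alpha\ge\bar\alpha$, the energy of $\Psi u$ on $s$ is at least $c\,\bar\alpha_so_s(u)^2$.

Until $\rho$ is fixed, the positive constants $c$, $C$ and those in $O(\cdot)$ and $\asymp$ are independent of $m$, $n$, $j$ and $\rho$. We write $(\cdot,\cdot)_s$ and $\|\cdot\|_s$ for the energy product and seminorm on $s$. Interface vectors are identified with their discrete harmonic extensions. On other finite element functions, $E_D$ and $P_D$ act through the trace.

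### 5.2 The first level

Consider a unit cell with adjacent vertices $a$ and $x$. Let $\chi$ be the bilinear function with the values $0$ at $a$, $1$ at $x$, $\frac25$ opposite to $a$, and $\frac35$ opposite to $x$. The element matrix has the entries $\frac23$, $-\frac16$, $-\frac13$ for equal, adjacent and opposite vertices. Hence, for every bilinear $w$,
$$\int\nabla\chi\cdot\nabla w=\tfrac25\left(w(x)-w(a)\right). \tag{7}$$

We define an approximation $\Phi u$ of $\Psi u$ on each substructure. On a $t$-cell adjoining $e$, it is the corner value plus $\gamma_j(u)\chi$, where $a$ is the corner and $x$ is the node on $e$. On a $t$-cell adjoining $e'$ we use $\gamma_j'$ in the same way. On all other cells of an inclusion, $\Phi u$ is constant and equal to the corner value.

Seen from either side, a special edge has one node in a $t$-cell and one in a $t^2$-cell. So $\Phi u$ has the prescribed average there. Every other edge has a node outside the inclusions, and we give such nodes the value that produces the prescribed average. The remaining nodes take the value of the nearest corner.

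**Lemma 2.** *The function $\eta=\Psi u-\Phi u$ satisfies $\|\eta\|_s^2\le C\bar\alpha_so_s(u)^2$, and*
$$\|\Psi u\|_s^2=\tfrac25\,t\sum\gamma(u)^2+O\left(\bar\alpha_so_s(u)^2\right), \tag{8}$$
*where the sum is over the functionals $\gamma_j,\gamma_j'$ of the special edges of $s$, if any. In particular,*
$$\|\Psi u\|^2\asymp[u]^2+\sum_jt_j\left(\gamma_j(u)^2+\gamma_j'(u)^2\right). \tag{9}$$

*Proof.* The coarse degrees of freedom of $\eta$ vanish, so $\|\eta\|_s^2=-(\Phi u,\eta)_s$. The cells outside the inclusions contribute $O(\bar\alpha_s^{1/2}o_s(u)\|\eta\|_s)$ to this product. By (7), the only other contributions are $\frac25t\gamma(u)\eta(x)$, from the $t$-cells on special edges.

Here $-\eta(x)$ is the value of $\eta$ at the other node of the edge. That node shares a $t^2$-cell with a corner, where $\eta$ vanishes. Hence $|\eta(x)|\le C\|\eta\|_s/t$, which proves the bound on $\eta$. Now (8) follows from $\|\Psi u\|_s^2=\|\Phi u\|_s^2-\|\eta\|_s^2$, and (9) follows from (8) and $[u]\le C\|\Psi u\|$. ∎

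The large terms in (9) disappear after averaging.

**Lemma 3.** *For $w=\Psi u+w_\Delta\in\widetilde W$ we have $\|E_Dw\|\le C\left([u]+\|w_\Delta\|\right)$.*

*Proof.* Let $k_s(x)$ be the diagonal entry of the stiffness matrix of $s$ at an edge node $x$. In an inclusion it is $\frac23(t+1)$ on one side and $\frac23(t^2+1)$ on the other. Elsewhere it is $\frac43\bar\alpha_s$. For $v\in W$ vanishing at all corners,
$$\|v\|^2\asymp\sum_s\sum_xk_s(x)\,v^s(x)^2. \tag{10}$$
The upper bound follows by extending $v$ by zero. The lower bound holds because $x$ shares with a corner a cell whose coefficient is comparable to $k_s(x)$. The projection $E_D$ is orthogonal for the form on the right of (10), so $\|E_Dv\|\le C\|v\|$ for such $v$. By Lemma 2, this takes care of $\eta+w_\Delta$.

It remains to bound $E_D\Phi u$. Let $\hat v$ be the continuous function equal to the corner value on each inclusion, to the prescribed edge average at the other edge nodes, and to the nearest corner value at the remaining nodes. Its energy is at most $C[u]^2$. The difference $d=\Phi u-\hat v$ is $O(o_s(u))$ on $s$, and it vanishes at the corners and on the $t^2$-cells. By (10),
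$$\|E_Dd\|^2\le C\sum_x\frac{\left(k_sd^s(x)+k_{s'}d^{s'}(x)\right)^2}{k_s+k_{s'}} .$$
At a node of an inclusion only the side $s$ of the $t$-cell contributes, and $k_s^2/(k_s+k_{s'})\le C$. At any other node the term is at most $\frac43\left(\bar\alpha_sd^s(x)^2+\bar\alpha_{s'}d^{s'}(x)^2\right)$. Hence $\|E_Dd\|\le C[u]$. ∎

Since $P_Dw$ vanishes at the corners, (10) also gives
$$\|P_Dw\|^2\asymp\sum_x\min\{k_s(x),k_{s'}(x)\}\left(w^s(x)-w^{s'}(x)\right)^2\ge|Bw|^2,\qquad w\in\widetilde W. \tag{11}$$

Next we find loads for which the right-hand side in (2) is close to $(\Gamma\xi,0)$.

**Lemma 4.** *There are interface loads $f_0,\dots,f_n$ such that, for all $\xi\in\mathbb R^{n+1}$ and all $u$, $v$, the load $f=\sum_j\xi_jf_j$ satisfies $|f^Tv|\le C|\xi|\,\|Rv\|$ and*
$$\left|(\Psi^TE^Tf-\Gamma\xi)^Tu\right|\le\frac C\rho|\xi|\min\{[u],|u|\},\qquad\|P_DS_\Delta^{-1}E^Tf\|\le\frac C\rho|\xi| .$$

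*Proof.* In $\Theta_j$ let $x_1=(4,0)$ and $x_2=(5,0)$. Let $+$ and $-$ denote the level 1 substructures above and below $e$. The weight of $+$ at $x_2$ is $\theta=(t+1)/(t^2+t+2)$. Define
$$f_j^Tv=\frac{v(x_2)-v(a_2)}{2\theta}.$$
The first bound holds because $x_2$ and $a_2$ share a $t^2$-cell.

Let $w=\Psi u+w_\Delta$, $N=\sum_{s=\pm}(o_s(u)+\|w_\Delta\|_s)$ and $d=w^-(x_2)-u(a_2)$. By Lemma 2, the function $w-\Phi u$ has energy $O(N^2)$ on both substructures, and it vanishes at the corners. The $t$-cell at $a_2$ thus gives $w^+(x_2)-u(a_2)=\gamma_j(u)+O(N/\sqrt t)$. Therefore
$$2f_j^TEw=\gamma_j(u)+\frac{t^2+1}{t+1}\,d+O(N/\sqrt t).$$

To find $d$, we use a fixed test function $\varphi$ on the substructure $-$ with zero coarse degrees of freedom. It equals $\chi$ on the $t^2$-cell containing $a_2,x_2$, and $-\chi$ on the $t$-cell containing $a_1,x_1$. Since $w^-(x_1)-u(a_1)=\gamma_j(u)-d$, identity (7) yields
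$$(\varphi,w_\Delta)=(\varphi,w)=\tfrac25t^2d-\tfrac25t\left(\gamma_j(u)-d\right)+O(N).$$
Solving for $d$ and substituting, we obtain
$$f_j^TEw=\gamma_j(u)+\kappa\,(\varphi,w_\Delta)+O(N/\sqrt t),$$
with a number $\kappa=O(1/t)$ independent of $w$.

Take $w_\Delta=0$, sum over $j$ and use $\sqrt{t_j}\ge\rho$. This gives the second bound. Taking $u=0$ shows that $S_\Delta^{-1}E^Tf_j$ is supported in the two substructures and differs from the trace of $\kappa\varphi$ by $O(1/\sqrt t)$ in norm. By (11), $\|P_D\varphi\|\le C\sqrt t$, and by Lemma 3, $P_D$ is bounded on $\widetilde W_\Delta$. So the vectors $P_DS_\Delta^{-1}E^Tf_j$ have norms $O(1/\rho)$. Their supports lie in different dominoes, and the third bound follows. ∎

### 5.3 The second level

Let $\widetilde U\supset U_c$ be the partially assembled level 2 space, including the interior unknowns. An element $v=(v^i)$ has one vector for each level 2 substructure $i$, and its level 2 coarse degrees of freedom are continuous. Its energy $\|v\|_A^2=v^TAv$ and its seminorm $[v]$ are formed by summing over the level 1 substructures.

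Let $\delta^i$ be the difference between $v^i$ and the weighted average of $v$ on the level 2 interface. Define $\mathcal Ev\in U_c$ by subtracting from $v$ the energy minimal extension of $\delta$. The two-level BDDC preconditioner for $S_c$, with its interior corrections [13, Proposition 13], is $M_c=\mathcal EA^{-1}\mathcal E^T$. Equivalently,
$$r^TM_cr=\max_{v\in\widetilde U}\frac{(r^T\mathcal Ev)^2}{\|v\|_A^2},\qquad\|u\|_*=\min\{\|v\|_A:\mathcal Ev=u\}. \tag{12}$$
Assumption 1 holds because $\mathcal E$ is the identity on $U_c$. Put $G=\Gamma^TM_c\Gamma$ and $D=\operatorname{diag}(t_j)$.

**Lemma 5.** *There is an absolute constant $g>0$ such that, for large $\rho$,*

(i) $[u]^2+\sum_jt_j\gamma_j'(u)^2\le C\|u\|_*^2$ *for all* $u\in U_c$;

(ii) $\sum_jr(e_j)^2\le C\,r^TM_cr$ *for all* $r\in U_c$;

(iii) $D^{1/2}GD^{1/2}=gD+O(1)$ *in the spectral norm, and hence* $G=gI+O(\rho^{-2})$.

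*Proof.* (i) Let $v\in\widetilde U$. At an unknown on the edge between level 2 substructures $i$ and $k$ we have $\delta^i=\theta_k(v^i-v^k)$, where $\theta_k$ is the weight of $k$. The jump $v^i-v^k$ is bounded by the sum of the oscillations of $v^i$ and $v^k$, since they agree at the ends of the edge. Moreover,
$$\bar\alpha_i\theta_k^2\le C\min\{\bar\alpha_i,\bar\alpha_k\}.$$
This is trivial if $\bar\alpha_i=\bar\alpha_k$. Otherwise the unknown lies on the boundary of a domino, where by (8) the diagonal entries are comparable to $\bar\alpha_i$ and $\bar\alpha_k$.

Extend $\delta$ to the interior unknowns by zero, except at the edges $e'$, where we choose the value so that $\gamma_j'$ vanishes. This extension $v_0$ satisfies $[v_0]\le C[v]$. The energy minimal extension is $v_0+y$, where $y$ vanishes on the level 2 interface. Thus $\gamma_j(y)=0$ and $\gamma_j'(v_0)=0$. Polarizing (8), we get
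$$\|y\|_A^2=-v_0^TAy\le C[v_0][y]\le C[v]\,\|y\|_A .$$
So $\|y\|_A\le C\|v\|_A$. By (8), the left-hand side of (i) is at most $C\|v\|_A^2$ for each of $v$, $v_0$ and $y$. The same then holds for $\mathcal Ev=v-v_0-y$, and (12) gives (i).

(ii) Let $V_j$ consist of the elements of $\widetilde U$ that vanish on all level 2 substructures outside $\Theta_j$. These spaces are mutually $A$-orthogonal.

By (8), up to $O(1)$, the diagonal entry at $a_2$ is $\frac25t$ in both halves of $\Theta_j$. At $a_1$ it is $\frac25t$ in the lower half, but $\frac65t$ in the upper half, which contains both sides of $e'$. So the weights of the lower half are $\frac14+O(1/t)$ at $a_1$ and $\frac12+O(1/t)$ at $a_2$.

Let $v_j\in V_j$ equal $1$ at $a_1$ and $-1$ at $a_2$ in the lower half, and zero otherwise. By (8), and since the average of $v_j$ at $e$ is zero,
$$\|v_j\|_A\le C,\qquad\gamma_j(\mathcal Ev_j)=\tfrac14+O(1/t). \tag{13}$$
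Write the unit vector of $e_j$ as $\kappa_j\mathcal Ev_j+u_j$, with $\kappa_j=2/\gamma_j(\mathcal Ev_j)$. Then $u_j\in U_c\cap V_j$ and $\gamma_j(u_j)=0$. By (i), applied to $\mathcal Ev_j$, and by (9), $\|u_j\|_A\le C$. The unit vector is therefore the image under $\mathcal E$ of $\kappa_jv_j+u_j\in V_j$, which has bounded energy. Using linear combinations of these orthogonal elements in (12) gives (ii).

(iii) Let $g(t_j)$ be the maximum of $\gamma_j(\mathcal Ev)^2/\|v\|_A^2$ over $V_j$. It is determined by the local matrices of $\Theta_j$, so it is a fixed rational function of $t_j$. The number $|\gamma_j(\mathcal Ev)|$ is at most twice the oscillation of $v$ in $\Theta_j$. Hence
$$\gamma_j(\mathcal Ev)^2\le C\cdot(\text{energy of }v\text{ in }\Theta_j),\qquad v\in\widetilde U. \tag{14}$$
By (13) and (14), $c\le g(t)\le C$ for large $t$. Being rational, $g(t)=g+O(1/t)$ for some $g>0$.

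Now let $v$ be orthogonal to all $V_j$. Then $v$ has minimal energy in $\Theta_j$, given the level 2 coarse degrees of freedom on $\partial\Theta_j$. This energy is at most $C$ times the square of their oscillation. To see this, subtract a constant, and compare with the vector that is constant on each outer edge and zero inside $\Theta_j$.

Those degrees of freedom are shared with the ring of level 2 substructures around $\Theta_j$, where $\alpha=\beta$. So their squared oscillation is at most $C/\beta$ times the energy of $v$ in the ring. The rings have bounded overlap, and (14) gives $\sum_j\gamma_j(\mathcal Ev)^2\le C\|v\|_A^2/\beta$.

Finally, split the first formula in (12) over the spaces $V_j$ and their orthogonal complement. Since $\gamma_j\circ\mathcal E$ vanishes on $V_k$ for $k\ne j$, we get
$$0\le G-\operatorname{diag}(g(t_j))\le(C/\beta)\,I .$$
As $t_j\le\beta$, this proves (iii). ∎

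### 5.4 Convergence of the two methods

Large eigenvalues alone do not slow down GMRES. We need many of them, suitably spaced, and we need a load that excites them. The following lemma provides this. Its use of interpolation follows the worst-case constructions of Greenbaum [5] and of Liesen and Tichý [10] for symmetric and normal matrices.

**Lemma 6.** *Let $X=\mathcal G\oplus\mathcal G^\perp$ be a finite-dimensional real inner product space with $\dim\mathcal G=n+1$, and let*
$$K=\begin{bmatrix}\Sigma^2&\Sigma K_1\\K_2\Sigma&K_3\end{bmatrix}.$$
*Suppose that $K_1,K_2,K_3$ have norms at most $C_0$, and that $\Sigma$ is symmetric with eigenvalues $\sigma_j$ such that $|\sigma_j-\tau_j|\le C_0$, with $\tau_j$ from (6). Let $\mathcal B:\mathcal G\to X$ be affine, with $\|\mathcal B\phi-\phi\|_X\le C_0\rho^{-1/2}(1+\|\phi\|_X)$.*

*If $\rho$ is large enough, there is $\phi\in\mathcal G$ with $\|\phi\|_X\le1+C\rho^{-1/2}$ such that $b=\mathcal B\phi$ has the following property. For every real polynomial $p(z)=1-zq(z)$ of degree at most $n$, there is $\psi\in\mathcal G$ with*
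$$\|\psi\|_X\ge1-\frac C\rho,\qquad\|p(K)b-\psi\|_X\le\frac C{\sqrt\rho}\|\psi\|_X,\qquad\|q(K)b\|_X\le\frac C\rho\|\psi\|_X .$$
*The constant $C$ and the threshold for $\rho$ depend only on $C_0$.*

*Proof.* The proof is given in the Appendix. ∎

**Theorem 2.** *There are absolute constants $\rho,c,C>0$ such that, for all $m\ge6$ and $1\le n<(m-2)(m-3)/6$, the problem of Section 5.1 has $1\le\alpha\le Cn^4$ and the following properties.*

(a) *The eigenvalues of three-level BDDC lie in $[1,C]$. Hence, for every load, conjugate gradients reach relative energy error $\varepsilon<1$ in $O(\log(2/\varepsilon))$ iterations.*

(b) *The primal three-level FETI-DP method with the same components has $cn^2\le\lambda_{\max}\le Cn^2$.*

(c) *There is a load such that each of the first $n$ GMRES residuals of this method has norm at least $\frac34|b|$. Moreover, every finite element function with the corner values of one of these iterates has relative energy error at least $c$.*

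*Proof.* Lemmas 3 and 5(i) give $\|E_Dw\|\le C\|w\|_*$. By (3), this is (a).

By (9) and Lemma 5(i), $\omega\le Ct_n$. The vector $\mathcal Ev_n$ from (13) shows that $\omega\ge ct_n$. Since $t_n=\rho^4n^2$, part (b) follows from Theorem 1 once $\rho$ is fixed. We prove (c) in three steps.

*Step 1: the form of the operator.* The space $X=U_c\times B\widetilde W$ contains $b$ and is invariant under $K=\mathcal AM_F$. For $r=(r_c,Bw)\in X$ put $u=M_cr_c$ and $y=P_Dw$, and define
$$\|r\|_X^2=\|u\|_*^2+\|y\|^2,\qquad Z(r)^2=\|\Psi u\|^2+\|P_D\Psi u\|^2 .$$
We have $M_Fr=(u,B_DSd)$ with $d=P_D\Psi u-y$. If $u',y'$ correspond to $r'$, then
$$\langle r',Kr\rangle_X=(\Psi u',\Psi u)+(P_D\Psi u',d)+\left(y',\,P_D\Psi u-P_DS_\Delta^{-1}P_D^TSd\right).$$
The operator $P_DS_\Delta^{-1}P_D^TS$ is the restriction of $P_D$ to $\widetilde W_\Delta$ composed with its adjoint. So it is bounded by Lemma 3. Hence $\langle r',Kr\rangle_X$ differs from the symmetric bilinear form of $Z^2$ by at most
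$$C\left(Z(r')\|y\|+\|y'\|Z(r)+\|y'\|\,\|y\|\right). \tag{15}$$

By (8) and Lemma 5(i), $\|\Psi u\|^2=\frac45|D^{1/2}\Gamma^Tu|^2+O(\|u\|_*^2)$. By (a), $\|P_D\Psi u\|=\|\Psi u\|+O(\|u\|_*)$. Therefore
$$Z(r)=\sqrt{8/5}\;|D^{1/2}\Gamma^Tu|+O(\|r\|_X). \tag{16}$$

Let $\mathcal G=\{(\Gamma\xi,0):\xi\in\mathbb R^{n+1}\}$. On $\mathcal G^\perp$ we have $\Gamma^Tu=0$, so $Z(r)\le C\|r\|_X$ there. On $\mathcal G$ we have $y=0$. So the leading block of $K$ is $\Sigma^2$, where $\Sigma$ is symmetric positive semidefinite and $\|\Sigma r\|_X=Z(r)$.

On $\mathcal G$ we also have $\|r\|_X^2=\xi^TG\xi$ and $\Gamma^Tu=G\xi$. The eigenvalues of $GDG$ relative to $G$ are those of $D^{1/2}GD^{1/2}$. By (16), Lemma 5(iii) and the minimax principle, the eigenvalues of $\Sigma$ are $\sqrt{8g/5}\,\tau_j+O(1)$. Together with (15), this shows that $\frac5{8g}K$ has the form required in Lemma 6, with an absolute $C_0$. The factor $\frac5{8g}$ only rescales the variable of the polynomials.

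*Step 2: the residual.* Consider the loads
$$f=f'+f'',\qquad f'=\sum_j\xi_jf_j,\qquad f''^Tv=\rho^{-1/2}\left(v(a_1)-v(a_2)\right),$$
where from now on $a_1,a_2$ are the corners in $\Theta_0$. The load $f''$ contributes only to the coarse part of $b$. By Lemma 4, Lemma 5(i) and (11),
$$b=(\Gamma\xi,0)+O\left(\rho^{-1/2}(1+|\xi|)\right),$$
both in $X$ and in the Euclidean norm. Choose $\phi=(\Gamma\xi,0)$ by Lemma 6.

An iterate in one of the first $n$ steps has the form $M_Fq(K)b$. Its residual is $p(K)b$, with $p(z)=1-zq(z)$ of degree at most $n$. Let $\psi=(\Gamma\zeta,0)$ be given by Lemma 6. By Lemma 5(iii),
$$\sqrt g\,|\xi|\le1+C\rho^{-1/2},\qquad\sqrt g\,|\zeta|\ge1-C\rho^{-1/2}.$$
We have $|\Gamma\xi|=\sqrt6\,|\xi|$, and the entry of $\Gamma\zeta$ at $e_j$ is $2\zeta_j$. Applying Lemma 5(ii) to the coarse part of $p(K)b-\psi$, we obtain
$$|b|\le\sqrt{6/g}+C\rho^{-1/2},\qquad|p(K)b|\ge(2-C\rho^{-1/2})\,|\zeta| . \tag{17}$$
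Since $2/\sqrt6>\frac34$, the bound on the residual follows for large $\rho$.

*Step 3: the error.* A GMRES iterate has $|p(K)b|\le|b|$, so $|\zeta|\le C$ by (17). By Lemma 6, its coarse part $u_c$ satisfies $\|u_c\|_*\le\|q(K)b\|_X\le C/\rho$. By Lemma 5(i),
$$|u_c(a_1)-u_c(a_2)|\le C/\rho .$$

Let $\hat u'$ and $\hat u''$ be the exact solutions for $f'$ and $f''$, and let $w=S_\Delta^{-1}E^Tf'$. For $v\in\widehat W$ with coarse vector $v_c$, Lemma 4 and (9) give
$$(R\hat u'-E_Dw,v)=(\Psi^TE^Tf')^Tv_c+(P_Dw,v)\le\frac C\rho\|v\| .$$
Thus $\|R\hat u'-E_Dw\|\le C/\rho$. Since $E_Dw$ vanishes at the corners, $|\hat u'(a_1)-\hat u'(a_2)|\le C/\rho$. On the other hand,
$$\hat u''(a_1)-\hat u''(a_2)=\rho^{-1/2}\max_{v\in\widehat W}\frac{(v(a_1)-v(a_2))^2}{\|v\|^2}\ge c\rho^{-1/2}.$$
The last inequality follows by testing with the function equal to one on the inclusion at $a_1$ and zero at all other nodes.

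For large $\rho$, the errors at $a_1$ and $a_2$ therefore differ by at least $c\rho^{-1/2}$. So the energy norm of the error is at least $c\rho^{-1/2}$. The energy norm of the solution is at most $C$, by the first bound of Lemma 4 and the definition of $f''$. Fixing $\rho$ completes the proof. ∎

The problem has $(9m-1)^2$ unknowns, and $n$ can be about $m^2/6$. So the iteration count in (c) has the largest order possible in exact arithmetic. It is also of order $\sqrt{\lambda_{\max}}$, and of the order of the fourth root of the contrast. The error bound covers the usual recovered solution $E(\Psi u_c+S_\Delta^{-1}(E^Tf-B^T\lambda))$, where $\lambda$ is the computed multiplier.

*Remark 2.* Part (c) also holds, with another load, for the block-diagonal preconditioner $\operatorname{diag}(M_c,-M_D)$ tested in [15]. In Step 1 one takes $d=-y$ and $Z(r)=\|\Psi u\|$, and $8/5$ becomes $4/5$.

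*Remark 3.* The number $\omega$ does not depend on the level 1 weights. By (4), no change of the level 1 averaging removes the lower bound in (b). In particular, a change that made the two spectra agree would do so by making the largest BDDC eigenvalue of order at least $n^2$. The example does use arithmetic averages and stiffness weights on level 2. We make no claim about weighted averages, or about deluxe scaling on that level.

## A Appendix

We prove Lemma 6. Choose orthonormal coordinates in which $\Sigma$ is diagonal, and write $|\cdot|$ for the norm of $X$. Constants depend only on $C_0$, and $\rho$ is large.

*Eigenvalues.* Let $r_0=2C_0+4C_0^2$. Suppose that $z\in\mathbb C$ has distance at least $r_0$ from $0$ and from all $\sigma_j^2$. The Schur complement of the leading block in $z-K$ is
$$z-K_3-K_2\Sigma^2(z-\Sigma^2)^{-1}K_1 .$$
It differs from $zI$ by at most $C_0+C_0^2(1+|z|/r_0)\le|z|/2$, so it is invertible. Thus the spectrum of $K$ lies in the disjoint open discs of radius $r_0$ around $0$ and the $\sigma_j^2$.

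The same is true while $K_1$ is scaled down to zero. By continuity, the disc around $\sigma_j^2$ contains exactly one eigenvalue $\lambda_j$, which is simple and therefore real. On the circle $|z|=r_0$, the block formula for the inverse shows that $(z-K)^{-1}$ has norm at most $C$.

*Eigenvectors.* An eigenvector $(x,x')$ for $\lambda_j$ satisfies
$$(\lambda_j-\Sigma^2)x=\Sigma K_1x',\qquad(\lambda_j-K_3)x'=K_2\Sigma x .$$
For $i\ne j$ we have $|\lambda_j-\sigma_i^2|\ge\sigma_i+\sigma_j$. The first equation then gives
$$|x_i|\le|(K_1x')_i|,\qquad\sigma_i|x_i|\le\Big(1+\frac{\lambda_j}{|\lambda_j-\sigma_i^2|}\Big)|(K_1x')_i|\le C\sigma_j|(K_1x')_i| .$$
The second equation now gives $\sigma_j^2|x'|\le C\sigma_j(|x_j|+|x'|)$, so $|x'|\le C|x_j|/\sigma_j$. Hence the eigenvector with $x_j=1$ is within $C/\sigma_j$ of the $j$-th coordinate vector. The same holds for $K^T$, which has the same form.

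Collect the right and left eigenvectors as the columns of $\mathcal V$ and $\mathcal Y$, and rescale the latter so that $\mathcal Y^T\mathcal V=I$. Since $\sum_j\sigma_j^{-2}\le C\rho^{-2}$, both matrices are within $C/\rho$ of the inclusion of $\mathcal G$ in $X$.

*Interpolation.* Let $\ell_0,\dots,\ell_n$ be the Lagrange polynomials for the nodes $\lambda_0,\dots,\lambda_n$. We claim that
$$|\ell_j(z)|\le C\rho^{-2}j^{-3/2}\qquad(1\le j\le n,\ |z|\le r_0). \tag{18}$$
For $i\ge1$ put $s_i=\sqrt{\lambda_i}/\rho^2=i+O(\rho^{-2})$. The factor of $\ell_j$ that belongs to $\lambda_0$ is $O(\rho^{-2}j^{-2})$, and $\prod_i(1+r_0/\lambda_i)\le C$. Therefore
$$|\ell_j(z)|\le\frac C{\rho^2j^2}\prod_{1\le i\le n,\ i\ne j}\frac{s_i^2}{|s_i^2-s_j^2|}.$$
For $s_i=i$ the product equals $2(n!)^2/((n-j)!\,(n+j)!)\le2$.

The absolute values of the two partial derivatives of $\log(x^2/|x^2-y^2|)$ add up to $2y/(x|x-y|)$. So the perturbation of the nodes changes the logarithm of the product by at most
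$$\frac C{\rho^2}\sum_{i\ge1,\ i\ne j}\frac j{i\,|i-j|}\le\frac C{\rho^2}(1+\log j).$$
For large $\rho$ the product is thus at most $Cj^{1/2}$, which proves (18).

*The right-hand side.* Define $h\in\mathcal G$ by $h_0=1$ and $h_j=\rho^{-1}j^{-3/4}$ for $j\ge1$. Then $|h|=1+O(\rho^{-2})$. The affine map $\mathcal Y^T\mathcal B$ has linear part $I+O(\rho^{-1/2})$ and constant part $O(\rho^{-1/2})$. So the equation $\mathcal Y^T\mathcal B\phi=h$ has a solution $\phi=h+O(\rho^{-1/2})$. For $b=\mathcal B\phi$ we get
$$b=\mathcal Vh+b_0,\qquad\mathcal Y^Tb_0=0,\qquad|b_0|\le C\rho^{-1/2}.$$
In particular, $b_0$ belongs to the spectral subspace of the disc around $0$.

Given $p$, let $\psi_j=h_jp(\lambda_j)$. For $|z|\le r_0$, interpolation, (18) and the Cauchy–Schwarz inequality yield
$$|p(z)-p(\lambda_0)|\le\sum_{j\ge1}|\ell_j(z)|\left(\rho j^{3/4}|\psi_j|+|\psi_0|\right)\le\frac C\rho|\psi| .$$
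At $z=0$ this reads $|1-\psi_0|\le C|\psi|/\rho$, so $|\psi|\ge1-C/\rho$. It also follows that $|p(z)-1|\le C|\psi|/\rho$ for $|z|\le r_0$. Hence $|p|\le C|\psi|$ and $|q|\le C|\psi|/\rho$ on the circle $|z|=r_0$. Cauchy's formula on this circle gives
$$|p(K)b_0|\le C\rho^{-1/2}|\psi|,\qquad|q(K)b_0|\le C\rho^{-1}|\psi| .$$

Finally, $p(K)\mathcal Vh=\mathcal V\psi=\psi+O(|\psi|/\rho)$. The vector $q(K)\mathcal Vh$ is the image under $\mathcal V$ of the vector with entries $(h_j-\psi_j)/\lambda_j$, so its norm is at most $C\rho^{-2}|\psi|$. Adding the two parts of $b$ gives the remaining two estimates of the lemma. ∎
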